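# Online Clustering with Reversible Markov Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online clustering in which centers are permanent and each point is assigned on arrival. Constant-factor guarantees for $k$-median with $O(k)$ centers have so far needed arrivals that are independent, exchangeable, or close to it. We show that detailed balance is enough. Suppose the points come from a stationary reversible Markov chain that the algorithm can simulate. Then $O(k)$ centers achieve $O(1)$ times the offline optimum in expectation, for $k$-median and $k$-means in every metric space. The constants do not depend on the mixing time or on any other measure of correlation. The same method gives $O(1)$-competitive algorithms for online facility location and online Steiner tree, both of which have nearly logarithmic lower bounds under general Markov arrivals. If reversibility, stationarity, or access to the chain is removed, a constant ratio for $k$-median requires $\Omega(k\log(n/k)/\log\log(n/k))$ centers.

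## 1 Introduction

A clustering that feeds later decisions is most useful when it is never revised. This motivates online clustering with *zero recourse* and *irrevocable assignments*: an open center stays open, and each point keeps the center it was first given. On adversarial inputs no bounded ratio is possible with $k$ centers (Liberty et al., 2016).

Anonymous (2027) proposed drawing the input from a distribution and giving the algorithm an estimate of the expected optimum $\mu$. They obtain constant ratios with $(1+\epsilon)k$ centers in expectation. Their $k$-center result allows arbitrary correlations, but their $k$-median result needs exchangeability. Traffic, clickstreams and physical processes are rarely exchangeable. They linger in one region and then move on, so a prefix of the stream can say almost nothing about the rest.

For $k$-median and its relatives, facility location and Steiner tree, three kinds of guarantees are available:

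- **No temporal structure.** Random order gives a constant ratio for facility location (Meyerson, 2001). Independent draws from a known distribution give one for Steiner tree (Garg et al., 2008).
- **Limited dependence.** The ratio grows with a parameter that measures the distance from independence or random order (Lang, 2018; Gao et al., 2025; Grandoni et al., 2026).
- **Arbitrary dependence.** The ratios are $\Theta(\log n/\log\log n)$ for facility location (Fotakis, 2008) and $\Theta(\log n)$ for Steiner tree (Imase & Waxman, 1991). The hard instances can be generated by Markov chains known to the algorithm (see Gao et al., 2025).

We ask the three questions of Anonymous (2027) for streams with strong temporal dependence:

1. **Structure.** Does some natural property give constant ratios however strong the correlations are?
2. **Information.** Is it still enough to know $\mu$?
3. **Robustness.** How accurate must the algorithm's model of the stream be?

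### 1.1 Our Contributions

The property we identify is *reversibility*. Examples of reversible chains include random walks on weighted undirected graphs, Metropolis–Hastings samplers, birth–death queues, and i.i.d. sequences. The algorithm observes the current state of the chain and may open centers anywhere in the metric space.

**$k$-Median and $k$-Means.** Our algorithm decides *when* to open a center as Meyerson's does. It decides *where* by simulating one possible future.

**Theorem 1 (Informal clustering).** *Given an estimate $\widehat\mu$ and a simulator for a stationary reversible chain, an online algorithm opens $O(k(1+\mu/\widehat\mu))$ centers and pays $O(\mu+\widehat\mu)$, both in expectation. This holds even if the simulated futures are at total variation distance $0.99$ from the true ones.*

When $\widehat\mu=\Theta(\mu)$, the algorithm uses $O(nk)$ distance evaluations and simulated steps in expectation.

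**Facility Location and Steiner Tree.** The phenomenon extends beyond clustering.

**Theorem 2 (Informal network design).** *Under any known stationary reversible chain, online facility location with arbitrary opening costs and online Steiner tree have $O(1)$-competitive algorithms.*

To our knowledge, these are the first constant ratios for these problems under Markov arrivals with no bound on the strength of the dependence.

**Lower Bounds.** None of the assumptions can be dropped.

**Theorem 3 (Informal lower bounds).** *A constant ratio for $k$-median needs $\Omega(k\log(n/k)/\log\log(n/k))$ centers if the chain is not reversible, if it is not stationary, if only $\mu$ is known, or if centers must be points that have already arrived. Even under all our assumptions, $\beta k$ centers do not suffice for any $\beta<4/3$.*

**Discussion.** Given the present state of a reversible chain, the past and the future are independent and identically distributed. Suppose the algorithm places a center according to a simulated future. If two independent futures tend to agree, the center is well placed. If they tend to disagree, then the past and the future also disagree, and the offline optimum must pay for both.

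The difficulty is that the algorithm opens centers exactly when the past is atypical, because it has failed to cover the current point. We handle this with a decoupling lemma (Lemma 4). It moves the algorithm's purchases to times whose past is typical, while keeping them well separated.

On exchangeable inputs, the algorithm of Anonymous (2027) needs less information and fewer centers than ours. Theorem 3 shows that both differences are unavoidable here. Our constants are large and unoptimized, and our Steiner tree algorithm does not run in polynomial time.

### 1.2 Related Work

**Consistent Clustering.** Liberty et al. (2016) handle adversarial inputs with $\Omega(k\log n)$ centers. Moseley et al. (2024) keep $k$ irrevocable cluster labels, given a bound on the optimum, with a ratio that depends on $k$. The closest work to ours is Anonymous (2027), whose benchmark we adopt.

**Correlated Arrivals.** Garg et al. (2008) introduced the use of a simulated input for online Steiner tree, and proved nearly logarithmic lower bounds without independence. Gao et al. (2025) give $O(\Delta)$ ratios for facility location and Steiner tree under Markov random fields of weighted degree $\Delta$; see also Hebbar et al. (2026). This parameter is unbounded over reversible chains, even those with two states. Markov paging (Karlin et al., 2000) is measured against the best online policy, whereas we compare with the offline optimum.

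**Techniques.** Our random radii restate the opening rules of Meyerson (2001); Grandoni et al. (2026) use the same restatement. Lemma 4 is in the spirit of decoupling inequalities (de la Peña & Giné, 1999). Reading a reversible chain in both directions is central to the theory of Markov type (Naor et al., 2006). Lemma 11 uses maximal lotteries (Fishburn, 1984), much as in stable committee selection (Jiang et al., 2020). Lemma 13 is a coarse relative of the analyst's traveling salesman theorem (Jones, 1990; Schul, 2007). Our lower bounds adapt the tree of Fotakis (2008). We prove each of these lemmas and bounds in full.

## 2 Model and Preliminaries

Let $(\mathcal X,d)$ be a finite metric space. A *reversible source* is a Markov chain $(Z_t)$ on a countable set $\Omega$, together with a map $x:\Omega\to\mathcal X$. The transition matrix $P$ and a positive distribution $\pi$ satisfy
$$\pi(z)P(z,z')=\pi(z')P(z',z),$$
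and $Z_1\sim\pi$. The chain may be reducible. The input is $X_t=x(Z_t)$ for $t\in[n]$. The algorithm knows $n$ and sees $Z_t$ at time $t$.

For the analysis we extend the chain to a stationary sequence indexed by $\mathbb Z$. Reversibility then says:

> **(R)** Given $Z_t$, the sequences $(Z_{t+1},Z_{t+2},\dots)$ and $(Z_{t-1},Z_{t-2},\dots)$ are independent and have the same law.

We may attach to each step a label from a countable set, drawn independently with a law that depends only on $Z_t$. The labeled chain is again a reversible source.

A *rollout* from $z$ is a run of $n$ further steps of the chain from $z$. A simulator has *accuracy* $\gamma\in(0,1]$ if, for every $z$, its output is within total variation distance $1-\gamma$ of a rollout. An exact simulator has $\gamma=1$.

In the clustering problem, the algorithm may add points of $\mathcal X$ to its center set $C$ at each step. It then assigns $X_t$ to an open center. Neither decision can be changed. The cost is the sum of the $p$-th powers of the assignment distances, with $p=1$ for $k$-median and $p=2$ for $k$-means. Let $\mu$ be the expected cost of the best $k$ centers in hindsight. An algorithm is *$(\alpha,\beta)$-competitive* if $\mathbb E[\mathrm{Cost}]\le\alpha\mu$ and $\mathbb E|C|\le\beta k$.

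We write $B(x,r)$ for a closed ball and $\mathrm{mst}(S)$ for the length of a minimum spanning tree of $S$. We set $d(x,\emptyset)=\infty$.

### 2.1 A Decoupling Lemma

We describe an algorithm's purchase at time $t\in[n]$ by a *record* $W_t$ from a countable set $\mathcal W$, with $W_t=\emptyset$ if nothing is bought. Since the algorithm is online, $W_t$ is independent of $(Z_{t+1},Z_{t+2},\dots)$ given $Z_t$. Records have bounded weights $\mathrm{wt}(w)\ge0$, with $\mathrm{wt}(\emptyset)=0$. Put $N=\mathbb E\sum_t\mathrm{wt}(W_t)$.

We also define *ghost records* $\widetilde W_t$. Given the entire trajectory they are independent, and when $Z_t=z$, the ghost $\widetilde W_t$ equals $w$ with probability
$$\frac1n\sum_{u=1}^n\Pr[W_u=w\mid Z_u=z].$$
Thus (R) continues to hold after conditioning on $\widetilde W_t$. By stationarity, for every $t$ and every nonnegative function $\varphi$,
$$n\,\mathbb E\,\varphi(\widetilde W_t;Z_t,Z_{t+1},\dots)=\sum_{u=1}^n\mathbb E\,\varphi(W_u;Z_u,Z_{u+1},\dots).\tag{1}$$

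Fix any relation on $\mathcal W$, called *blocking*. An indexed family of nonempty records is *free* if no member blocks another.

**Lemma 4.** *Suppose that, almost surely, no $w\in\mathcal W$ is blocked by more than one of $W_1,\dots,W_n$. Let $A_1,\dots,A_n$ be events. Let $H$ be a random variable that bounds the weight of every free subfamily of $(\widetilde W_t: t\in[n],\ A_t\text{ holds})$. Then*
$$\sum_{t=1}^n\mathbb E\big[\mathrm{wt}(\widetilde W_t)\mathbf 1\{A_t\}\big]\le4\sqrt{N\,\mathbb E H}.$$

*Proof.* Fix $w$ and $z$. By (1) and the hypothesis,
$$\begin{aligned}\sum_{j=1}^n\Pr[\widetilde W_{t-j}\text{ blocks }w,\ Z_t=z]&=\frac1n\sum_{u,j\in[n]}\Pr[W_u\text{ blocks }w,\ Z_{u+j}=z]\\&\le\frac1n\,\mathbb E\,\big|\{i\in[2n]:Z_i=z\}\big|=2\pi(z).\end{aligned}$$
So given $Z_t=z$, at most $2$ of the preceding $n$ ghosts block $w$ in expectation. By (R), the same holds for the following $n$ ghosts. Conditioning also on $\widetilde W_t=w$ changes neither bound.

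Let $N_A\le N$ be the sum to be bounded, and assume it is positive. Keep each ghost with $t\in[n]$ independently with probability $\theta$. Then delete those for which $A_t$ fails and those blocked by another kept ghost. The survivors are free, and their expected weight is at least $\theta N_A-4\theta^2N$. Taking $\theta=N_A/(8N)$ gives $N_A^2/(16N)\le\mathbb EH$. ∎

## 3 Online $k$-Median Under Reversible Arrivals

Proofs omitted from this section appear in Appendix C.

**Theorem 5.** *Let $p\ge1$. Given $\widehat\mu>0$ and a simulator of accuracy $\gamma$ for a reversible source, an online algorithm achieves*
$$\mathbb E|C|\le600\gamma^{-6}\Big(1+\frac{\mu}{\widehat\mu}\Big)k,\qquad\mathbb E[\mathrm{Cost}]\le601\cdot82^p\,\gamma^{-6}(\mu+\widehat\mu).$$
*For an arbitrary input distribution and an arbitrary simulator, the same algorithm opens $O(k(\log 2n+\mu/\widehat\mu))$ centers and pays $O(82^p(\mu+\widehat\mu\log 2n))$ in expectation.*

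We reduce clustering to a piercing problem. Suppose each state carries at most one ball $(x,r)$, with $x\in\mathcal X$ and $r>0$. Let $\tau$ be the expected size of a smallest subset of $\mathcal X$ that meets all balls carried by $Z_1,\dots,Z_n$. The online algorithm must have a center within distance $O(r)$ of each ball when it arrives.

Consider a sequence of balls that starts with $(x,r)$. Its *focus* is the earliest ball $(y,s)$ in the sequence that minimizes $d(x,y)+2s$. By minimality and the triangle inequality,
$$d(x,y)+2s\le2r,\qquad 2s\le d(y,x')+2r'\quad\text{for every }(x',r')\text{ in the sequence}.\tag{2}$$

> **Algorithm 1: Online Piercing**
>
> Start with $C=\emptyset$. For $t=1,\dots,n$, if $Z_t$ carries a ball $(x_t,r_t)$ and $d(x_t,C)>82r_t$:
>
> 1. Simulate a rollout from $Z_t$.
> 2. Find the focus of the balls carried by $Z_t$ and the rollout.
> 3. Add the center $c_t$ of the focus to $C$.

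We call $t$ a *trigger* if these steps are executed. By (2), $d(x_t,c_t)\le2r_t$ at a trigger.

**Lemma 6.** *The expected number of triggers of Algorithm 1 is at most $600\gamma^{-6}\tau$.*

We first deduce the theorem from this lemma.

*Proof of Theorem 5.* Let $f=\widehat\mu/k$. Label step $t$ with an independent $U_t$, uniform on $\{1/n,2/n,\dots,1\}$, and give it the ball $(X_t,r_t)$ with $r_t=(fU_t)^{1/p}$. Label rollouts in the same way. Run Algorithm 1, and after step $t$ assign $X_t$ to its nearest center. Let $N$ be the expected number of triggers.

Let $C^*$ be an optimal set of centers. Given the input, ball $t$ misses $C^*$ with probability at most $d(X_t,C^*)^p/f$. Hence $\tau\le k+\mu/f$, and Lemma 6 gives the bound on $\mathbb E|C|\le N$.

Let $D_t=d(X_t,C)$ just before step $t$, and put $a_t=\min\{1,D_t^p/(82^pf)\}$. The point $X_t$ pays at most $\min\{D_t,82r_t\}^p\le82^pfa_t$. Given $D_t$, step $t$ is a trigger with probability at least $a_t-1/n$. Therefore
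$$\mathbb E[\mathrm{Cost}]\le82^pf(N+1),$$
which gives the cost bound.

This last inequality holds for any input and any simulator. In that generality, consider triggers $u<t$ whose balls contain the same point of $C^*$. Then $82r_t<d(X_t,c_u)\le r_t+3r_u$, so $r_t<r_u/27$. All radii lie within a factor $n$ of one another. Thus $N\le k(1+\log_{27}n)+\mu/f$, which proves the final statement. ∎

Lemma 6 also handles facility location. There each point of $\mathcal X$ has a positive opening cost, and the objective is the total opening cost plus the total assignment distance.

**Theorem 7.** *Given an exact simulator for a reversible source, online facility location has an algorithm whose expected cost is $O(1)$ times the expected offline optimum.*

### 3.1 Establishing Lemma 6

The record of a trigger is $(Z_t,c_t)$, and it has weight $1$. A record has a center $c$, and its state determines a ball $(x,r)$. A record with center $c'$ and radius $r'$ *blocks* one with center $c$ and radius $r$ if $r'\ge r$ and $d(c,c')\le40r$.

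Triggers $u<t$ satisfy $d(c_u,c_t)>80r_t$. So no record is blocked by two triggers, and Lemma 4 applies.

Consider a real or ghost record at time $t$ with center $c$. Let $(y,s)$ be the focus of the balls of $Z_t,\dots,Z_{t+n}$. Let $(y',s')$ be the focus of the balls of $Z_t,Z_{t-1},\dots,Z_{t-n}$. We call the record

- a *hit* if $d(c,y)\le4s$;
- a *fork* if $d(c,y)\le d(y,y')$ and $d(y,y')>4\max\{s,s'\}$.

At a hit, the center agrees with the future. At a fork, the past and the future disagree near the center. The offline solution pays in both cases.

**Lemma 8.** *The expected number of triggers that are hits is at most $2\tau$.*

**Lemma 9.** *Let $Q$ meet all balls carried by $Z_{1-n},\dots,Z_{2n}$. Every free family of ghost forks with times in $[n]$ has at most $3|Q|$ members.*

*Proof of Lemma 6.* Condition on $Z_t=z$ and $\widetilde W_t\ne\emptyset$. The algorithm draws its rollout after deciding to trigger, so the ghost's center is distributed as the center of a simulated focus from $z$. By (R), this focus, the future focus and the past focus are independent.

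First suppose that all three have the same law. By symmetry, $d(c,y)\le d(y',y)$ with probability at least $1/2$. On that event, either the record is a fork, or $d(y,y')\le4s$, or $d(y,y')\le4s'$. Each of the last two events has the same probability as a hit. Hence
$$2\Pr[\text{hit}]+\Pr[\text{fork}]\ge\tfrac12.$$
For general $\gamma$, the true and simulated laws of the focus both dominate $\gamma\lambda$ for some probability distribution $\lambda$. Applying the inequality to $\lambda$ gives the lower bound $\gamma^3/2$.

Now sum over $t$. By (1), the expected number of nonempty ghosts equals the expected number $N$ of triggers. Being a hit depends only on the record and the future, so (1) and Lemma 8 bound the expected number of ghost hits by $2\tau$. By stationarity we can choose $Q$ with $\mathbb E|Q|\le3\tau$. Lemmas 4 and 9 then bound the expected number of ghost forks by $12\sqrt{N\tau}$. Therefore
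$$\gamma^3N/2\le4\tau+12\sqrt{N\tau},$$
which implies $N\le600\gamma^{-6}\tau$. ∎

## 4 Online Steiner Tree Under Reversible Arrivals

Here a root $o\in\mathcal X$ is given. The algorithm buys edges $uv$ at price $d(u,v)$ and must connect each $X_t$ to $o$ on arrival. In this section $\mu$ is the expected cost of an optimal Steiner tree on $\{o,X_1,\dots,X_n\}$. Omitted proofs appear in Appendix D.

**Theorem 10.** *For every known reversible source, Algorithm 2 has expected cost $O(\mu)$, with an absolute implied constant.*

We use absolute constants $A$ and $L$, where $L$ is large in terms of $A$. Put $\eta=1/L$ and $K=2L+81$.

A record is now a triple $w=(z,\ell,m)$ of weight $\ell$. Here $0\le m<n$, and $K\ell$ is a positive distance of the metric with $K\ell\le d(x(z),o)$. Write $x=x(z)$ and $\psi(y)=d(x,y)$.

A *candidate* for $w$ is a set $S\subseteq\mathcal X$ with $x\in S$ and $\mathrm{mst}(S)\le20\ell$. We compare candidates using a random point $v$, called the *voter*. Let $F$ consist of $x$ and the next $m$ arrivals of the chain started at $z$. Let $\rho$ be independent and uniform on $[\ell/4,\ell/2]$. Then $v$ is the point of $F$ that minimizes $|\psi(v)-\rho|$, with ties broken in a fixed order.

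**Lemma 11.** *For each record $w$ there is a set $G=G(w)$ with $x\in G$ and $\mathrm{mst}(G)\le40\ell$, such that every candidate $S$ satisfies $\Pr[d(v,S)<d(v,G)]\le5/6$.*

> **Algorithm 2: Online Steiner Tree**
>
> Start with $V=\{o\}$. For $t=1,\dots,n$, if $X_t\notin V$:
>
> 1. Set $\ell_t=d(X_t,V)/K$ and $W_t=(Z_t,\ell_t,n-t)$.
> 2. Buy a shortest edge from $X_t$ to $V$, and a minimum spanning tree of $G(W_t)$.
> 3. Add $G(W_t)$ to $V$.

A record $w'$ of weight $\ell'$ *blocks* $w$ if $\ell'\ge\ell$ and $d(G(w),G(w'))\le L\ell$. For a fixed record, write $g(y)=d(y,G)$.

The next definition says that a set looks like a single line through $x$, with errors that are small compared with the distance to $G$.

**Definition 12.** *A set $R\ni x$ is* straight *for $w$ if there is a candidate $R_0\subseteq R$, called a* witness, *with the following property. For at least $99\%$ of the radii $\rho\in[\ell/4,\ell/2]$, there are $y_1,y_2\in R_0\setminus G$ such that*

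*(a) $d(y_1,y_2)\ge\ell/4$, and $|\psi(y_i)-\rho|\le A\eta\,g(y_i)$ for $i=1,2$;*

*(b) every $y\in R$ satisfies $d(y,y_i)\le A\big(|\psi(y)-\rho|+\eta\,g(y_i)\big)$ for some $i\in\{1,2\}$.*

The optimum pays for records at which the input is not straight. On the other hand, if the past, the future and the whole input are all straight, then the past predicts the future better than $G$ does.

**Lemma 13.** *There is an absolute constant $A$ such that the following holds for all sufficiently large $L$. Let $R\subseteq\mathcal X$. Consider a free family of records such that, for each of them, $x\in R$ and $R$ is not straight. The total weight of the family is $O(\mathrm{mst}(R\cup\{o\}))$.*

**Lemma 14.** *Suppose that $F$, $F'$ and some $R\supseteq F\cup F'$ are all straight for $w$. Let $F_0'$ be a witness for $F'$. For at least $97\%$ of the radii $\rho$, the voter $v$ defined by $F$ and $\rho$ satisfies $d(v,F_0')<d(v,G)$.*

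*Proof of Theorem 10.* The expected cost is at most $(K+40)N$, where $N=\mathbb E\sum_t\mathrm{wt}(W_t)$. Real records at times $u<t$ satisfy
$$d(G(W_u),G(W_t))\ge(K-40)\ell_t=(2L+41)\ell_t,$$
so they form a free family. If both blocked one record of weight $\ell$, this distance would be at most $(2L+40)\ell\le(2L+40)\ell_t$. So Lemma 4 applies.

Condition on a ghost $\widetilde W_t=(z,\ell,m)$, and put
$$F=\{X_t,\dots,X_{t+m}\},\quad F'=\{X_{t-m},\dots,X_t\},\quad R^*=\{X_{1-n},\dots,X_{2n}\}.$$
By (R), $F$ and $F'$ are independent and have the same law. Choose a witness $F'_0$ as a function of $F'$, taking $F_0'=\{x\}$ if there is none. It is independent of the voter. Lemmas 11 and 14 show that all three sets are straight with probability at most $(5/6)/0.97<7/8$. Hence
$$2\Pr[F\text{ is not straight}]+\Pr[R^*\text{ is not straight}]\ge\tfrac18.\tag{3}$$

Multiply (3) by $\ell$, average over the ghost, and sum over $t$. By (1), the first term can be evaluated on real records. For a real record, all earlier arrivals are at distance at least $K\ell>20\ell$ from $x$, so they lie in no candidate. Thus if $\{X_1,\dots,X_n\}$ is straight, so is $F=\{X_t,\dots,X_n\}$. Lemma 13 therefore bounds the first term by $O(\mu)$.

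For the second term, Lemma 13 lets us apply Lemma 4 with $H=O(\mathrm{mst}(R^*\cup\{o\}))$. By stationarity, $\mathbb EH=O(\mu)$. Altogether $N/8\le O(\mu)+O(\sqrt{N\mu})$, so $N=O(\mu)$. ∎

## A Conclusion and Future Work

For online clustering, facility location and Steiner tree, a known stream in detailed balance admits constant ratios however slowly it mixes. The smallest $\beta$ that permits a constant ratio for $k$-median is now known to be finite and at least $4/3$, but we do not know its value. We also leave open whether Theorem 10 can be achieved in polynomial time, and whether it extends to Steiner forest.

## B Lower Bounds

Both constructions are for $k$-median and use the nodes of a complete $b$-ary tree of depth $h$. Two distinct nodes are at distance $M^{-j}$, where $j$ is the depth of their lowest common ancestor. This is an ultrametric. A node of depth $j$ is at distance at least $M^{1-j}$ from every node outside its subtree.

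**Proposition 15.** *Let $k\ge2$, $h\ge20$ and $\alpha\ge1$. In each setting below there is a horizon $n\le k(\alpha h)^{O(h)}$ for which every $(\alpha,\beta)$-competitive algorithm has $\beta\ge(h-10)/16$.*

1. *The source is reversible, but the algorithm knows only the metric, $n$ and $\mu$.*
2. *The source is reversible and known, but centers must be points that have arrived.*
3. *The chain is stationary and known, but not reversible.*
4. *The chain is reversible and known, but does not start from $\pi$.*

*Proof.* Assume $\beta\le h$. Put $q=k-1$, $M=96\lceil\alpha\rceil h^2$ and $b=16hk$. Let $w_j=qM^j$ for $j\in[h]$, and let $T=\sum_{j\in[h]}w_j$.

Choose $q$ root-to-leaf paths. Path $i$ passes through the $i$-th child of the root and then continues uniformly at random. Let $u_{ij}$ be its node at depth $j$. The arrival at time $t$ is $u_{I_tJ_t}$, where the $I_t$ are independent and uniform in $[q]$, and $J_t$ is a *level* process specified below. Offline we open the root and the $q$ leaves. Then an arrival at level $j\ge1$ pays at most $M^{-j}$, and one at level $0$ pays nothing.

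A *stay* is a maximal run of steps at one level. Let $n_{ij}$ count the arrivals at $u_{ij}$ during the first stay at level $j$. In each setting we will have $\mu\le3qh^2$, and an event $E$ of probability at least $1/4$ with these properties:

- On $E$, the process starts at level $0$ and completes its first stays at levels $1,\dots,h-1$, in order, by time $n$.
- For $2\le j<h$, we have $\Pr[E,\ n_{ij}<M^j/32]\le1/16$.

**Settings 1 and 2.** Put $w_0=T$. From level $j$, move to each adjacent level with probability $1/w_j$, and otherwise remain. The stationary law is $w_j/(2T)$. For fixed paths, the arriving points themselves form a reversible source, and by symmetry $\mu$ does not depend on the paths.

The expected time to go from $0$ to $h$ is $\sum_{j<h}\sum_{i\le j}w_i\le2Th$. Take $n=4Th+1$, and let $E$ be the event that the process starts at $0$ and reaches $h$ by time $n$. Then $\Pr[E]\ge1/4$ and $\mu\le nqh/(2T)\le3qh^2$. A stay at level $j$ ends with probability $2/w_j$ per step, while $a$ occurrences of index $i$ take $aq$ steps in expectation. Hence $\Pr[n_{ij}<a]\le2a/M^j$.

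**Setting 3.** The level follows a deterministic cycle with a uniformly random phase. It spends $2T$ steps at level $0$, then $w_j$ steps at level $j$ for $j=1,\dots,h$. The paths are redrawn in each cycle, one level at a time. The state holds the phase, $I_t$, and the $q$ nodes at the current level.

Take $n=2T$. The input meets at most one descent through the levels, so $\mu\le qh$. With probability at least $1/3$ it starts at level $0$ and contains a whole descent, and this is the event $E$. Here $n_{ij}$ is binomial with mean $M^j$, so Chebyshev's inequality gives the required bound.

**Setting 4.** The states are the prefixes of the random arrival sequence of one descent from setting 3. Each emits its last point, and the empty prefix emits the root. Start at the empty prefix and take $n=T+1$. At each step, delete the last point with probability $n^{-2}$, and otherwise append the next random arrival. Remain in place if the move is impossible. The transition graph is a tree traversable in both directions, so the chain is reversible. Let $E$ be the event that no deletion is attempted. Then $\mu\le qh+1$, and $n_{ij}$ is again binomial given $E$.

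**Online cost.** Fix $i$ and $2\le j<h$. Consider the event that the process starts at level $0$ and that, when it first reaches level $j$, some center already lies in the subtree of $u_{ij}$. In setting 2 this is impossible. In the other settings, $u_{ij}$ is a uniform child of its parent, independent of everything seen so far. The event then has probability at most $\mathbb E|C|/b\le1/16$.

So with probability at least $1/8$, the event $E$ holds, $n_{ij}\ge M^j/32$, and the subtree of $u_{ij}$ has no center when the stay begins. During that stay, the algorithm either opens a center in the subtree or pays at least $M/32$ for the arrivals at $u_{ij}$. These centers and payments are distinct for distinct pairs $(i,j)$. Thus
$$\mathbb E|C|+\frac{32}{M}\,\mathbb E[\mathrm{Cost}]\ge\frac{q(h-2)}8.$$
The second term on the left is at most $96\alpha qh^2/M\le q$. Since $q\ge k/2$, the claim follows. ∎

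**Proposition 16.** *For every $\beta<4/3$ and every $\alpha$, there are $k$, $n$ and a known reversible source that admit no $(\alpha,\beta)$-competitive algorithm.*

*Proof.* Fix a small $\epsilon>0$, and take $h=2$ and $M=\lceil3\alpha/\epsilon^2\rceil$. Consider the following stationary walk on the tree.

- From the root it moves to a uniform child.
- From a node of depth $1$ it moves to the root with probability $1/2$, and otherwise to a uniform child.
- From a leaf it moves to the parent with probability $1/M$, and otherwise remains.

This walk is reversible. An excursion from the root makes $S$ stays at leaves, where $\Pr[S=j]=2^{-j-1}$. Thus $\mathbb ES=1$ and $\mathbb E\max\{1,S\}=3/2$, and the mean length of an excursion is $M+3$. Take $n=m(M+3)$ and $k=\lceil(3/2+\epsilon)m\rceil$. Let $m\to\infty$ with $b=n^3$.

**Offline cost.** Open the root, every visited leaf, and the depth-$1$ node of every excursion that visits no leaf by time $n$. By the law of large numbers, this uses at most $k$ centers with probability $1-o(1)$. Only visits to depth $1$ pay, at most $1/M$ each, and there are $2m$ of them in expectation. The cost never exceeds $n$. Hence $\mu\le2m/M+o(m)\le3m/M$.

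**Online cost.** In expectation there are $(1-o(1))m$ downward moves to depth $1$, and as many to leaves. The expected number of downward moves into a subtree that already holds a center is at most $n\beta k/b=o(1)$.

At any other move to depth $1$ from the root, the algorithm opens a center or pays $1$. After any other move to a leaf, it opens a center during the stay or pays at least $1/M$ per step. Such a stay lasts at least $\epsilon M$ steps with probability at least $1-\epsilon$, and at most one stay is cut short by the horizon. Therefore
$$\mathbb E|C|+\mathbb E[\mathrm{Cost}]/\epsilon\ge(2-\epsilon-o(1))m.$$
Since $\alpha\mu/\epsilon\le\epsilon m$, we get $\beta\ge(2-2\epsilon)/(3/2+\epsilon)-o(1)$. This is a contradiction for small $\epsilon$ and large $m$. ∎

## C Missing Proofs from Section 3

*Proof of Lemma 8.* Let $u<t$ be triggers that are hits, with future foci $(y_u,s_u)$ and $(y_t,s_t)$. Suppose these two balls intersect. The first part of (2) gives
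$$d(y_u,x_t)\le s_u+s_t+d(y_t,x_t)\le s_u+2r_t.$$
Since $t\le u+n$, the second part of (2) gives $2s_u\le d(y_u,x_t)+2r_t$. Hence $s_u\le4r_t$, and
$$d(c_u,x_t)\le4s_u+s_u+2r_t\le22r_t.$$
This contradicts $t$ being a trigger. So the future foci of hits are pairwise disjoint. They are carried by $Z_1,\dots,Z_{2n}$, whose balls can be pierced by $2\tau$ points in expectation. ∎

*Proof of Lemma 9.* Let $M(\sigma)$ be the least number of parts in a partition of $Q$ into sets of diameter at most $\sigma$. For a fork, put $\delta=d(y,y')$. By (2), $\delta\le4r$. Fix a power of two $\sigma$, and consider the $n_\sigma$ forks of the family with $\sigma\le\delta<2\sigma$. Their radii $r$ are at least $\sigma/4$. As the family is free, their centers are more than $10\sigma$ apart.

Take an optimal partition for diameter $\sigma/2$. For each of these forks, choose points $q,q'\in Q$ in its future and past foci. Both foci have radius less than $\delta/4$, so
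$$\sigma/2<d(q,q')<3\sigma,\qquad\max\{d(c,q),d(c,q')\}<9\sigma/2.$$
Thus $q$ and $q'$ lie in different parts. The union of these two parts has diameter at most $4\sigma$ and lies within distance $5\sigma$ of $c$. Different forks therefore use disjoint pairs of parts. Merging each pair shows that
$$n_\sigma\le M(\sigma/2)-M(4\sigma).$$
Summed over all powers of two, the right side telescopes to at most $3|Q|$. ∎

*Proof of Theorem 7.* Round opening costs up to powers of two, losing a factor $2$. Let $f_x(r)$ be the least opening cost in $B(x,r)$. For an arrival at $x$, draw a radius $r$ with hazard rate $1/f_x(r)$. That is, $\Pr[r>a]=\exp(-\int_0^a du/f_x(u))$. For every $D\in[0,\infty]$,
$$\mathbb E\big[f_x(r)\mathbf 1\{r<D\}\big]=\int_0^D\Pr[r>a]\,da=\mathbb E\min\{r,D\}.\tag{4}$$

Run one copy of Algorithm 1 for each opening cost $2^j$. Round $r$ up to a power of two $\bar r$, and give the ball $(x,\bar r)$ to the copy with $2^j=f_x(r)$. When copy $j$ adds a center $c$, open the facility nearest to $c$ among those of cost at most $2^j$. Assign each arrival to its nearest open facility.

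Let $N_j$ be the expected number of triggers of copy $j$, and let $\tau_j$ be its value of $\tau$. Put $\Phi=\sum_j2^jN_j$. The expected opening cost is at most $\Phi$, and Lemma 6 gives $\Phi\le600\sum_j2^j\tau_j$.

Let $d_t^*$ be the assignment distance of $X_t$ in an optimal solution. If ball $t$ goes to copy $j$ and $r_t\ge d^*_t$, then it contains an optimal facility of cost at least $2^j$. Pierce each of the other balls with its own point. By (4), $\sum_j2^j\tau_j$ is at most twice the expected optimal opening cost plus $\mathbb E\sum_td^*_t$. So $\Phi=O(\mathbb E[\mathrm{OPT}])$.

It remains to bound the assignment cost. Suppose the copy that receives $(x,\bar r)$ has a center $c$ within $82\bar r$ of $x$. The facility opened for $c$ is within $83\bar r$ of $c$, and hence within $330r$ of $x$. Let $D$ be the distance from $x$ to the open facilities before this step. It follows that the arrival pays at most $\min\{D,330r\}$, and that it is a trigger whenever $330r<D$. Applying (4) with $D/330$ and summing over arrivals bounds the expected assignment cost by $330\Phi$. ∎

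## D Missing Proofs from Section 4

*Proof of Lemma 11.* Consider the finite zero-sum game on candidates with payoff
$$\Pr[d(v,S)<d(v,S')]-\Pr[d(v,S')<d(v,S)].$$
It is symmetric, so its value is $0$. Hence there is a random candidate $S_0$, independent of $v$, with $\Pr[d(v,S)<d(v,S_0)]\le1/2$ for every candidate $S$.

Let $S_1,S_2$ be independent copies of $S_0$. By symmetry, $S_0$ is strictly closer to $v$ than both of them with probability at most $1/3$. Fix values of $S_1,S_2$ for which this bound holds conditionally, and put $G=S_1\cup S_2$. If $d(v,S)<d(v,G)$, then $d(v,S)<d(v,S_0)$ or $d(v,S_0)<d(v,G)$. The probability is therefore at most $1/2+1/3$. ∎

*Proof of Lemma 13.* Fix a sufficiently small absolute constant $\epsilon$, and assume $\eta\le\epsilon$. In Steps 2 to 5, implied constants are independent of $\epsilon$ and $\eta$.

**Step 1: a potential.** Embed $\mathcal X$ isometrically in a finite-dimensional normed space, and draw a minimum spanning tree of $R\cup\{o\}$ with straight segments. We process the records in order of nondecreasing weight. Throughout, we maintain a finite family of compact convex *pieces* whose intersection graph is connected. Each piece has a *mass*, and there are two kinds.

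- Initially we cut the tree into closed segments, each of length at most $\eta$ times the smallest record weight. These *raw* pieces have mass twice their length.
- Every other piece is *owned* by a processed record, with point $x'$ and weight $\ell'$. It lies in $B(x',2\ell')$, which we call its *territory*. Its mass is its diameter.

We also maintain that $o$ lies in a raw piece, and that every point of $R$ lies in a raw piece or in the territory of a current piece. The initial total mass is $2\,\mathrm{mst}(R\cup\{o\})$. It suffices to reduce the mass by $\epsilon\ell$ at each record of weight $\ell$.

Consider the next record, and rescale so that $\ell=1$. As the family is free, every earlier record satisfies $\ell'<\eta\,g(x')$. Consequently, territories miss $G$, and
$$\text{a territory containing a point }u\text{ has diameter at most }5\eta\,g(u).\tag{5}$$
Let $\mathcal A$ be the set of pieces that meet $B=B(x,1)$. Since $g\le\psi$, these pieces and their territories have diameter at most $5\eta$. In particular, none of them contains $o$.

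Let $\mathcal K$ be a nonempty union of connected components of $\mathcal A$. Let $\partial\mathcal K$ be the convex hull of the members of $\mathcal K$ that are not contained in $B$. A piece outside $\mathcal K$ that touches $\mathcal K$ is disjoint from $B$, so it touches $\partial\mathcal K$. Such a piece exists by connectivity.

We may therefore *collapse* $\mathcal K$, replacing it by the single piece $\partial\mathcal K$, owned by the current record. This preserves connectivity. It preserves the other invariants because all removed pieces and their territories lie in $B(x,2)$.

If some collapse reduces the mass by at least $\epsilon$, we perform it and move to the next record. Suppose that none does. We will show that $R$ is straight, a contradiction.

**Step 2: a nearly shortest curve.** Since $x\in R\cap G$, it lies in a raw piece. Let $\mathcal K$ be the component of $\mathcal A$ containing that piece. Choose points $a,b$ in members of $\mathcal K$ not contained in $B$, with $d(a,b)=\operatorname{diam}\partial\mathcal K$. Both are at distance $1\pm5\eta$ from $x$.

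Take a simple path $\mathcal P$ of pieces of $\mathcal K$ from $a$ to $b$. Let $\Gamma$ be a polygonal curve from $a$ to $b$ with one segment in each piece of $\mathcal P$, and let $|\Gamma|$ be its length. Then
$$d(a,b)\le|\Gamma|\le\operatorname{mass}(\mathcal P)\le\operatorname{mass}(\mathcal K)\le d(a,b)+\epsilon.\tag{6}$$
So $\mathcal K\setminus\mathcal P$ has mass at most $\epsilon$, and some point $\hat x\in\Gamma$ is within $\epsilon+5\eta$ of $x$. It follows that $|\Gamma|\ge2-O(\epsilon)$. Collapsing all of $\mathcal A$ also saves less than $\epsilon$, so $\operatorname{mass}(\mathcal A)\le2+O(\epsilon)$.

Call a piece of $\mathcal A$ *minor* unless it is an owned piece of $\mathcal P$. By (6), the raw pieces of $\mathcal P$ have total mass at most $2\epsilon$. Hence all minor pieces together have mass $O(\epsilon)$.

**Step 3: discarding radii.** Cut $\Gamma$ at $\hat x$ into two curves $\Gamma_1,\Gamma_2$, parametrized by arc length from $\hat x$. Each has length $1\pm O(\epsilon)$. The function $\Delta_i(s)=s-\psi(\Gamma_i(s))$ is nondecreasing, and its total increase is $O(\epsilon)$. By the Hardy–Littlewood maximal inequality, all $s$ outside a set of measure $O(\epsilon)$ satisfy
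$$|\Delta_i(s')-\Delta_i(s)|\le|s'-s|/2\quad\text{for every }s'.$$
Discard the radii $\psi(\Gamma_i(s))$ for exceptional $s$. They have measure $O(\epsilon)$, since $\psi\circ\Gamma_i$ is $1$-Lipschitz.

Next, group the minor pieces into connected components. The image under $\psi$ of a component of mass $\omega$ is an interval of length at most $\omega$. Discard every radius within $\omega$ of that interval. In total we have discarded measure $O(\epsilon)$, which is less than $1\%$ of $[1/4,1/2]$.

Fix a remaining $\rho\in[1/4,1/2]$, and choose $q_i\in\Gamma_i$ with $\psi(q_i)=\rho$. Then $q_i$ lies in no minor piece, so it lies in an owned piece of $\mathcal P$. Moreover,
$$d(u,q_i)\le2|\psi(u)-\rho|\quad\text{for every }u\in\Gamma_i.\tag{7}$$
By (6), the length of any subarc of $\Gamma$ exceeds the distance between its ends by at most $\epsilon$. So $d(q_1,q_2)\ge2\rho-O(\epsilon)$.

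**Step 4: the witness and property (a).** Scan the owners of pieces of $\mathcal P$ in order of decreasing weight. Keep an owner if its ball $B(x',3\ell')$ is disjoint from the balls of those already kept. Let $R_0\subseteq R$ consist of $x$ and the points $x'$ of the kept owners. This set does not depend on $\rho$.

For a kept owner, $\Gamma$ meets $B(x',2\ell')$ and leaves $B(x',3\ell')$. So the kept weights sum to at most $|\Gamma|$. Joining every point of $R_0$ to $\Gamma$ gives a connected set of length at most $3|\Gamma|+O(\epsilon)\le7$. Hence $\mathrm{mst}(R_0)\le14$, and $R_0$ is a candidate.

The ball of the owner of $q_i$'s piece meets the ball of a kept owner of at least the same weight. Let $y_i$ be that kept owner's point and $\ell'$ its weight. Then $y_i\notin G$ and
$$d(q_i,y_i)\le8\ell'\le8\eta\,g(y_i).\tag{8}$$
Also $\ell'=O(\eta)$, so $d(y_1,y_2)\ge1/4$. This proves (a) for any $A\ge8$.

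**Step 5: property (b).** Let $y\in R$. If $\psi(y)\ge2/3$, then $d(y,y_1)\le\psi(y)+1\le10|\psi(y)-\rho|$, as required.

Otherwise, put $e(u)=|\psi(u)-\rho|+\eta\,g(u)$. We travel from $y$ to some $q_i$ in at most four moves. A move that starts at a point $u$ has length at most $5e(u)$.

1. Move into a piece, using the invariant and (5). We now have $\psi\le3/4$, so the piece is in $\mathcal A$.
2. If the piece is minor, its component of minor pieces has mass $O(\epsilon)$ and so lies inside $B$. By connectivity, this component touches an owned piece of $\mathcal P$. Move there. The distance is at most the mass of the component, which is at most $|\psi(u)-\rho|$ by Step 3.
3. Move within the owned piece to $\Gamma$, using (5).
4. Move to $q_1$ or $q_2$, using (7).

The function $e$ is $2$-Lipschitz, so $d(y,q_i)=O(e(y))$. Combining this with (8) and $g(y)\le g(y_i)+d(y,y_i)$ gives
$$d(y,y_i)\le O\big(|\psi(y)-\rho|+\eta\,g(y_i)\big)+O(\eta)\,d(y,y_i).$$
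For small $\eta$ the last term can be absorbed on the left. This proves (b) with an absolute constant $A$, so $R$ is straight. ∎

*Proof of Lemma 14.* Take $L$ large enough that $\kappa=A(A+1)\eta\le1/1000$. Write $u\approx u'$ if $d(u,u')\le\kappa\max\{g(u),g(u')\}$. Since $g$ is $1$-Lipschitz, the values $g(u)$ and $g(u')$ are then within a factor $1/(1-\kappa)$ of each other.

At least $97\%$ of the radii satisfy Definition 12 for all three sets. Fix such a radius. Let $(y_1,y_2)$, $(y_1',y_2')$ and $(y_1'',y_2'')$ be the resulting pairs for $F$, $F'$ and $R$.

By (a) for $F$ and $F'$, and (b) for $R$, each of $y_1,y_2,y_1',y_2'$ is related by $\approx$ to $y_1''$ or $y_2''$. All these points have $g\le20\ell$, while $d(y_1',y_2')\ge\ell/4$. So $y_1'$ and $y_2'$ cannot be related to the same one. Thus each of $y_1'',y_2''$ is related to a point of $F_0'$.

By the choice of the voter, $|\psi(v)-\rho|\le|\psi(y_i)-\rho|\le A\eta\,g(y_i)$ for both $i$. Property (b) for $F$ now gives $v\approx y_i$ for some $i$. In particular $g(v)>0$, because $y_i\notin G$. We obtain a chain $v\approx y_i\approx y_j''\approx y'$ with $y'\in F'_0$, and therefore
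$$d(v,F_0')\le3\kappa(1-\kappa)^{-3}g(v)<g(v).\qquad∎$$
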